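\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,tcolorbox,xspace}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\Lap}{\mathrm{Lap}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\EOW}{\textsf{EstimateOrWin}\xspace}

\title{The Communication Exponent of Agnostic Distributed Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An arbitrary labelled sample is split among $k$ players, who want a classifier whose error is within $\eps$ of the best hypothesis in a class. The standard solution is to compute an $\eps$-approximation of the sample. We show that learning is polynomially cheaper. If the class has VC dimension $d$, or more generally growth function $O(s^d)$, then $\tO\bigl(\eps^{-2}(k\eps^2)^{2/(d+3)}\bigr)$ broadcast bits suffice. For a class of $N$ hypotheses, $\tO\bigl(\min\{kN,(k^2N/\eps^2)^{1/3},\eps^{-2}\}\bigr)$ bits suffice. We also prove that, in terms of the growth function and of $N$, both bounds are optimal up to a factor $\eps^{\delta}$. This holds for every $\delta>0$ and every $k$ between a constant $k_0(\delta)$ and $\eps^{-2}$.
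\end{abstract}

\section{Introduction}

How much must several parties communicate in order to learn from their joint data? For clean data the answer is very little. Distributed boosting learns every VC class with polylogarithmic communication \citep{BBFM,DPSV}. \citet{FMM} made boosting resilient to noise, at a cost which is linear in the number $\OPT$ of examples misclassified by the best hypothesis, and they showed that a linear dependence is unavoidable if the output must be as good as that hypothesis.

When a constant fraction of the labels is noisy, this cost is that of sending the whole sample. The natural goal is then the usual goal of agnostic learning, an excess error of at most $\eps$. Sending $O(d/\eps^2)$ random examples achieves it. \citet{KLMY} lowered the cost to about $\eps^{-2d/(d+1)}$ by using small $\eps$-approximations, proved a lower bound of about $1/\eps$, and asked whether their dependence on $\eps$ is tight.

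\paragraph{Main result.}
Our main result, stated in Theorems~\ref{thm:pos} and~\ref{thm:neg}, is that with sufficiently many players the right exponent lies strictly between these two. For classes with growth function $O(s^d)$, where $d\ge2$, the worst-case randomized communication complexity of agnostic learning with $k\le\eps^{-2}$ players is
\[
k^{\frac{2}{d+3}}\cdot\eps^{-\frac{2(d+1)}{d+3}} .
\]
The upper bound holds up to polylogarithmic factors for every $k$. It covers all classes of VC dimension $d$. For half-planes and two players, for example, it replaces $\eps^{-4/3}$ by $\eps^{-6/5}$. The lower bound holds up to a factor $\eps^\delta$ as soon as $k$ exceeds a constant depending on $\delta$. Both come from a cube-root law for finite classes: competing with $N$ given hypotheses costs $(k^2N/\eps^2)^{1/3}$ bits, unless it is cheaper to evaluate all of them or to send a random sample.

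An $\eps$-approximation reveals the error of every hypothesis. Our protocol is cheaper because it is allowed to fail at this task. The players evaluate a few random hypotheses exactly and solve a linear program. Either the primal solution combines these hypotheses into a classifier that is as good as the entire class, or the dual solution is a synthetic sample that predicts the errors of most other hypotheses very accurately. In the second case a short linear sketch corrects the remaining predictions.

For the lower bound, we hide one good hypothesis among many, in noise that is too weak to be exploited in this way. Standard arguments would cover every hypothesis with a large random mask, and a sample does not have enough mass for that. We use a tree of players whose masks become sparser as they become larger, and in which the lower players do not know where the large masks are.

\paragraph{Empirical loss versus population loss.}
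We measure error on the input sample, as do \citet{KLMY} and \citet{FMM}. If each player instead samples from a distribution of her own, the players can first draw $O(d/\eps^2)$ examples each, without communicating. By uniform convergence, our protocol then has excess error $O(\eps)$ on the mixture of their distributions.

\paragraph{Paper organization.}
Section~\ref{sec:model} contains the model, the theorems and related work, and Section~\ref{sec:prel} collects the tools. The protocol is in Section~\ref{sec:ub} and the lower bound is in Section~\ref{sec:lb}. Section~\ref{sec:open} lists what remains open.

\section{Model and results}\label{sec:model}

\subsection{Model}

There are $k$ players. A domain $U$ of size $n$ and a class $\cH\subseteq\{\pm1\}^U$ are known to all. An infinite class is treated through its restrictions to finite domains. Player $i$ holds a multiset $S_i$ of at most $m$ examples from $U\times\{\pm1\}$, and $S$ is the union of these multisets. Let $E_S(f)$ be the number of examples in $S$ that a classifier $f$ misclassifies, and let $\OPT=\min_{h\in\cH}E_S(h)$.

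The players write bits on a shared blackboard, and may use public and private coins. The output is determined by the blackboard and the public coins. The \emph{cost} of a protocol is the largest number of bits that it writes.

\begin{definition}
A protocol \emph{$\eps$-learns} $\cH$ if on every input, with probability at least $2/3$, it outputs a classifier $f\colon U\to\{\pm1\}$ with $E_S(f)\le\OPT+\eps|S|$.
\end{definition}

Three remarks are in order.
\begin{enumerate}
\item \textbf{Players and a center.} In the model of \citet{FMM}, the players talk only to a center. Our lower bounds hold there as they stand, and our upper bounds hold after multiplication by $k$. For a constant number of players the models are equivalent.
\item \textbf{Growth exponent.} We say that $\cH$ has \emph{growth exponent} $d$, with constant $\kappa\ge1$, if it induces at most $(\kappa s)^d$ labellings on every set of $s\ge1$ points. By the Sauer--Shelah lemma, VC dimension $d$ implies growth exponent $d$ with $\kappa=2$. Halfspaces in $\R^d$ have growth exponent $d$.
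\item \textbf{Parameters.} We assume $\eps\le1/4$ and $k\le\eps^{-2}$. For larger $k$, sampling costs only polylogarithmically many bits per player. The notation $\tO$ hides a fixed polynomial in $\log(nmk/\eps)$ and $\log|\cH|\le d\log(\kappa n)$.
\end{enumerate}

\subsection{Results}

Write
\[
T_{\rm fin}(N)=\min\Bigl\{kN,\ \Bigl(\frac{k^2N}{\eps^2}\Bigr)^{1/3},\ \frac1{\eps^2}\Bigr\},
\qquad
T_{\rm gr}(d)=\frac{(k\eps^2)^{2/(d+3)}}{\eps^2}.
\]

\begin{theorem}[Positive Result]\label{thm:pos}
\leavevmode
\begin{enumerate}[(a)]
\item Every class of at most $N$ hypotheses can be $\eps$-learned with cost $\tO(T_{\rm fin}(N))$.
\item Every class with growth exponent $d\ge1$ and constant $\kappa$ can be $\eps$-learned with cost $\tO(\kappa\, T_{\rm gr}(d))$. In particular, cost $\tO(T_{\rm gr}(d))$ suffices for every class of VC dimension $d$.
\end{enumerate}
\end{theorem}

The next theorem shows that none of the exponents in $T_{\rm fin}$ and $T_{\rm gr}$ can be improved.

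\begin{theorem}[Negative Result]\label{thm:neg}
For every $\delta>0$ there is $k_0$ such that the following hold whenever $k_0\le k\le\eps^{-2}$.
\begin{enumerate}[(a)]
\item For every $N\ge2$, some class of at most $N$ hypotheses requires cost $\Omega(\eps^\delta\, T_{\rm fin}(N))$.
\item For every integer $d\ge2$, some class with growth exponent $d$ requires cost $\Omega(\eps^\delta\, T_{\rm gr}(d))$.
\item For every integer $d\ge3$, some class of VC dimension at most $d$ requires cost $\Omega(\eps^\delta\, T_{\rm gr}(d-1))$.
\end{enumerate}
The classes in (b) and (c) depend only on $d$ and $\delta$. All three bounds hold already with $n,m\le\eps^{-O(1)}$, and the implied constants depend only on $d$ and $\delta$.
\end{theorem}

In terms of the VC dimension, then, the complexity is determined up to changing $d$ by one. Since $\OPT\le|S|$, Theorem~\ref{thm:neg} also bounds from below the cost of achieving error $(1+\eps)\OPT$. This is relevant to the question of \citet{FMM} about small approximation factors.

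Our protocol is randomized, and it has to be. For deterministic protocols, a short fooling-set argument shows that the exponent of \citet{KLMY} is the right one.

\begin{observation}\label{obs:det}
For every $d\ge1$ there is a class of VC dimension at most $d$ for which every deterministic two-player protocol has cost $\Omega_d(\eps^{-2d/(d+1)})$.
\end{observation}

\subsection{Related Work}

The communication complexity of distributed PAC learning was first studied by \citet{BBFM} and \citet{DPSV}. For realizable samples, \citet{BKMS} gave nearly tight bounds for halfspaces, in the finite-domain setting that we use. For noisy samples, \citet{BBFM} and \citet{CBC} approximate $\OPT$ within a constant factor, and \citet{FMM} match $\OPT$ when it is small. None of these protocols gives a small additive error cheaply when the noise rate is constant.

The closest work is that of \citet{KLMY}, who consider deterministic two-player protocols in which an example costs one unit. Their upper bound rests on the $\eps$-approximations of \citet{MWW}, whose size is governed by the growth exponent. \citet{HY} study the communication needed for $k$ players to compute an $\eps$-approximation, and bound it from both sides in terms of discrepancy.

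Our protocol uses the CountSketch of \citet{CCF} and Maurey's sparsification argument \citep{Pisier}. The fact that an interpolating predictor generalizes at a fast rate is familiar from learning theory; see \citet{SST}. In the lower bound, the last step of Lemma~\ref{lem:team} is the argument of \citet{BJKS} for the $\ell_\infty$ distance. We combine many teams of players through an inequality of \citet{Jayram}, in the way that \citet{BGMNW} do for distributed estimation. The new ingredients are the estimate-or-win dichotomy and the nested hidden masks.

\section{Preliminaries}\label{sec:prel}

Logarithms are natural. The letters $C$ and $c$ denote large and small positive constants, which may change from line to line.

\paragraph{Scores.}
We identify a classifier with the set $F\subseteq U$ of points that it labels $+1$. Let $\mu(x)$ be the fraction of the examples that lie at $x$. Let $v(x)$ be the number of positive examples at $x$ minus the number of negative ones, divided by $|S|$. Write $v(f)=\sum_xv(x)f(x)$ and $v(F)=v(1_F)$, and use the same notation for other vectors indexed by $U$. The quantity $E_S(F)/|S|+v(F)$ does not depend on $F$. So the task is to find a set whose \emph{score} $v(F)$ is at least $\max_{F'\in\cH}v(F')-\eps$.

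\paragraph{Queries and draws.}
The players begin by announcing the sizes $|S_i|$. After that they use two operations. In a \emph{query}, they compute $v(f)$ exactly for a public integer-valued function $f$, with each player announcing her part of the sum. All our queries have $|f|\le\max\{|\cH|,2/\eps\}$, so each costs $\tO(k)$. In a \emph{draw}, the public coins select a uniformly random example and its owner announces it, at cost $\tO(1)$.

\begin{theorem}[\citet{CCF}]\label{thm:cs}
For all $N,K\ge1$ and $\gamma>0$ there is a random $\{0,\pm1\}$-matrix $\Gamma$ with $O(K\log(2N/\gamma))$ rows which has the following property. For every $e\in\R^N$, with probability at least $1-\gamma$, one can compute from $\Gamma$ and $\Gamma e$ a vector $\hat e$ such that $\|\hat e-e\|_\infty\le\|e_{\rm tail}\|_2/\sqrt K$. Here $e_{\rm tail}$ is $e$ without its $K$ entries of largest magnitude.
\end{theorem}

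\paragraph{Information and Hellinger distance.}
Let $h^2(P,Q)=\frac12\sum_\pi(\sqrt{P(\pi)}-\sqrt{Q(\pi)})^2$. Then $h$ is a metric, $h^2$ is jointly convex and at most the KL divergence, and the total variation distance is at most $\sqrt2\,h$.

A discrete random variable $\Pi$ is a \emph{product channel} on inputs $(z_p)_p$ if $\Pr[\Pi=\pi\mid z]=\prod_pf_{p,\pi}(z_p)$ for some $[0,1]$-valued functions $f_{p,\pi}$. The transcript of a protocol, taken together with the public coins, is a product channel. Suppose that disjoint groups of players derive their inputs from independent variables $W_1,\dots,W_G$. Then these variables remain independent given $\Pi$, and $\sum_gI(\Pi;W_g)$ is at most the cost of the protocol.

\begin{theorem}\label{thm:hell}
Let $(P_a)_{a\in\{0,1\}^G}$ be distributions of the form $P_a(\pi)=\prod_gf_{g,a_g}(\pi)$, with nonnegative factors.
\begin{enumerate}[(a)]
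\item \citep{BJKS} If $G=2$, then $h^2(P_{00},P_{10})\le2h^2(P_{00},P_{11})$.
\item \citep{Jayram,BGMNW} $h^2(P_{0\dots0},P_{1\dots1})\le C\sum_gh^2(P_{0\dots0},P_{e_g})$, where $e_g$ is the $g$th unit vector and $C$ is absolute.
\end{enumerate}
\end{theorem}

\begin{lemma}\label{lem:post}
Let $X_1,\dots,X_N,Y$ be independent, and let $g_j$ be functions with $|g_j|\le R$ and $\E g_j(X_j)=0$. Then for every random variable $\Pi$,
\[
\sum_j\E\bigl(\E[g_j(X_j)\mid\Pi,Y]\bigr)^2\le2R^2\,I(\Pi;X_1,\dots,X_N\mid Y).
\]
\end{lemma}
\begin{proof}
By Pinsker's inequality the $j$th term is at most $2R^2I(X_j;\Pi,Y)$. By independence, these mutual informations sum to at most $I(X;\Pi,Y)=I(X;\Pi\mid Y)$.
\end{proof}

\section{An estimate-or-win protocol}\label{sec:ub}

Theorem~\ref{thm:pos} follows from the next lemma, which describes the protocol \EOW of Figure~\ref{fig:eow}. In this section $L=\log(2nmkN/\eps)$. ``With high probability'' means with failure probability at most $e^{-CL}$, where $C$ can be made as large as we wish by enlarging the constants in the protocol.

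\begin{lemma}\label{lem:eow}
Let $1/N\le w\le1/2$ and $\eps\le\sigma\le2$. Let $\cC$ be a public family of at most $N$ sets whose scores all lie in a public interval $[\theta-\sigma,\theta]$. Then \EOW makes $\tO(\sqrt{N/w})$ queries and $\tO((w+\sigma)/\sigma^2)$ draws, and with high probability it outputs one of the following:
\begin{enumerate}[(i)]
\item a function $f\colon U\to[0,1]$ with $v(f)\ge\theta$;
\item estimates of $v(F)$, with error at most $\sigma/8$, for a specified subfamily containing at least half of $\cC$.
\end{enumerate}
\end{lemma}

We first split each set into two parts. Let $M$ be the set of points that belong to at least half of the members of $\cC$. Let $p(x)\le1/2$ be the fraction of $F\in\cC$ with $x\in F\triangle M$. Call $X=\{x:p(x)\ge w\}$ the \emph{contested} region, and put
\[
A_F=(F\triangle M)\cap X,\qquad B_F=(F\triangle M)\setminus X.
\]
Let $u$ be equal to $-v$ on $M$ and to $v$ elsewhere. Then
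\begin{equation}\label{eq:split}
v(F)=v(M)+u(A_F)+u(B_F).
\end{equation}
All these sets are public, and a query to $u$ is a query to $v$.

\begin{figure}[t]
\begin{tcolorbox}
\begin{center}\EOW: estimate half of the scores, or match all of them\end{center}
\textbf{Input:} A public family $\cC$ with scores in $[\theta-\sigma,\theta]$, and a parameter $w$.
\begin{enumerate}
\item Use the public coins to pick $R=\lceil CL\sqrt{N/w}\rceil$ independent uniform members $F_1,\dots,F_R$ of $\cC$. Write $A_i=A_{F_i}$ and $B_i=B_{F_i}$. Query $v(M)$ and all $u(A_i)$ and $u(B_i)$.
\item Without communicating, solve the linear program
\[
V=\max\bigl\{u(g):\ g\in\operatorname{span}(1_{A_1},\dots,1_{A_R}),\ 0\le g\le1\bigr\}.
\]
Let $g$ be a maximizer, and let $i^*$ maximize $u(B_i)$.
\item If $v(M)+V+u(B_{i^*})\ge\theta$, output $f=|1_M-(g+1_{B_{i^*}})|$ and stop.
\item Otherwise let $\nu\in\R^X$ minimize $\sum_x\max\{\nu(x),0\}$ subject to $\nu(A_i)=u(A_i)$ for all $i$. Let $\cC_1=\{F\in\cC:\sum_{x\in A_F}|\nu(x)|\le8\sigma\}$.
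\item Estimate the residuals $e_F=u(A_F)-\nu(A_F)$, for $F\in\cC_1$, by Theorem~\ref{thm:cs} with $K=\lceil CL^2\sqrt{N/w}\rceil$.
\item Draw $\lceil CL(w+\sigma)/\sigma^2\rceil$ examples and use them to estimate every $u(B_F)$. Let $\cC_2$ consist of those $F\in\cC$ for which at most an $8(w+\sigma)$ fraction of the draws fall in $B_F$.
\item For each $F\in\cC_1\cap\cC_2$, output the estimate of $v(F)$ given by~\eqref{eq:split}.
\end{enumerate}
\end{tcolorbox}
\caption{The basic step of the learning protocol. Ties are broken by a fixed rule.}\label{fig:eow}
\end{figure}

In Step 3, the functions $g$ and $1_{B_{i^*}}$ have disjoint supports. So $f$ takes values in $[0,1]$, and $v(f)=v(M)+V+u(B_{i^*})\ge\theta$. The work lies in the case that the protocol continues. We first show that $\nu$ is then small, and next that it predicts $u$ on sets that were not queried. Write $\nu=\nu^+-\nu^-$ and $|\nu|=\nu^++\nu^-$.

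\begin{lemma}\label{lem:small}
With high probability, if Step 4 is reached then $\|\nu\|_1\le2\sigma/w$, the family $\cC_1$ contains all of $F_1,\dots,F_R$, and $|\cC_1|\ge\frac34|\cC|$.
\end{lemma}
\begin{proof}
Let $\hat p(x)$ be the fraction of indices $i$ with $x\in A_i$. Since $Nw\ge1$, we have $R\ge CL/w$. By the Chernoff bound, with high probability $p(x)/2\le\hat p(x)\le3/4$ for all $x\in X$.

The program in Step 4 is the dual of the program in Step 2, so $\nu^+(X)=V$. Since the test in Step 3 failed, every $i$ satisfies
\begin{equation}\label{eq:slack}
\nu^+(X\setminus A_i)+\nu^-(A_i)=V-u(A_i)\le\theta-v(F_i)\le\sigma.
\end{equation}
Averaging over $i$ gives $\sum_x\bigl(\nu^+(x)(1-\hat p(x))+\nu^-(x)\hat p(x)\bigr)\le\sigma$. As $1-\hat p\ge1/4\ge p/2$, we obtain
\[
\nu^+(X)\le4\sigma\qquad\text{and}\qquad\sum_{x\in X}|\nu(x)|\,p(x)\le2\sigma.
\]
The first inequality and~\eqref{eq:slack} give $|\nu|(A_i)\le5\sigma$, so $F_i\in\cC_1$. The second gives $\|\nu\|_1\le2\sigma/w$. It also says that the average of $|\nu|(A_F)$ over $\cC$ is at most $2\sigma$, so Markov's inequality gives the bound on $|\cC_1|$.
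\end{proof}

\begin{lemma}\label{lem:gen}
With high probability, if Step 4 is reached then for all $r=2^{-i}\sigma$ with $0\le i\le\lceil\log_2N\rceil$,
\[
\bigl|\{F\in\cC_1:|e_F|>r\}\bigr|\le K_0\,\frac{\sigma^2}{r^2},\qquad\text{where } K_0=CL\sqrt{N/w}.
\]
\end{lemma}
\begin{proof}
Fix $r$. Let $D=2\sigma/w$ and $s=\lceil CL\sigma^2/(wr^2)\rceil$. An \emph{atom} is either zero or a vector $\pm D\cdot1_{\{x\}}$ with $x\in X$. Let $\mathcal N$ be the set of averages of $s$ atoms, so that $|\mathcal N|\le(2n+1)^s$. For $\tilde\nu\in\mathcal N$ let
\[
\mathrm{Bad}(\tilde\nu)=\{F\in\cC:|\tilde\nu(A_F)-u(A_F)|>r/2\}.
\]
These families do not depend on $F_1,\dots,F_R$. By a union bound, with high probability each of them either contains some $F_i$ or has size at most
\[
\frac{CsL}{R}\,|\cC|\le K_0\,\frac{\sigma^2}{r^2}.
\]

Assume this event and the conclusion of Lemma~\ref{lem:small}. Choose a random atom which equals $\operatorname{sign}(\nu(x))\,D\cdot1_{\{x\}}$ with probability $|\nu(x)|/D$, and is zero with the remaining probability. For $F\in\cC_1$, its value on $A_F$ has mean $\nu(A_F)$, magnitude at most $D$, and second moment at most $8D\sigma$. By Bernstein's inequality and $r\le\sigma$, the average of $s$ independent copies deviates from $\nu(A_F)$ by more than $r/2$ with probability at most $2\exp(-csr^2/(D\sigma))<1/N$. Hence some $\tilde\nu\in\mathcal N$ satisfies $|\tilde\nu(A_F)-\nu(A_F)|\le r/2$ for all $F\in\cC_1$.

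Each $F_i$ lies in $\cC_1$ and has $\nu(A_i)=u(A_i)$, so no $F_i$ lies in $\mathrm{Bad}(\tilde\nu)$. Therefore $|\mathrm{Bad}(\tilde\nu)|\le K_0\sigma^2/r^2$. Finally, $\mathrm{Bad}(\tilde\nu)$ contains every $F\in\cC_1$ with $|e_F|>r$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:eow}]
Suppose that Step 4 is reached. By Lemma~\ref{lem:gen}, at most $K_0$ residuals exceed $\sigma$ in magnitude. For each $r$ in that lemma, the residuals of magnitude in $(r,2r]$ have squares summing to at most $4K_0\sigma^2$. Those of magnitude at most $\sigma/N$ contribute at most $\sigma^2$. So $\|e_{\rm tail}\|_2^2\le CLK_0\sigma^2$, and our choice of $K$ makes the error in Step 5 at most $\sigma/16$. Each row of the sketch takes one query, since $\nu$ is public.

The average of $\mu(B_F)$ over $\cC$ is $\sum_{x\notin X}\mu(x)p(x)\le w$. So at least three quarters of the sets have $\mu(B_F)\le4w$. By the Chernoff bound, with high probability all of these belong to $\cC_2$, and every $F\in\cC_2$ has $\mu(B_F)\le16(w+\sigma)$. A single draw gives an unbiased estimate of $u(B_F)$ with magnitude at most $1$ and variance at most $\mu(B_F)$. By Bernstein's inequality, with high probability the error in Step 6 is at most $\sigma/16$ for all $F$ with $\mu(B_F)\le16(w+\sigma)$.

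Thus $|\cC_1\cap\cC_2|\ge|\cC|/2$, and each estimate has error at most $\sigma/8$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pos}]
\emph{Finite classes.} We achieve success probability $0.9$. Querying all hypotheses costs $\tO(kN)$. Choosing the best hypothesis on $O(L/\eps^2)$ draws costs $\tO(\eps^{-2})$. Let $w=(k^2N\eps^4)^{1/3}$, so that
\[
(k^2N/\eps^2)^{1/3}=w/\eps^2=k\sqrt{N/w}.
\]
If $Nw<1$ or $w>1/2$, the better of the two simple protocols proves the claim. So assume $1/N\le w\le1/2$. Then $N\ge1/(\sqrt k\,\eps)$, and hence $w\ge\eps$.

The players maintain a family $\cC\subseteq\cH$ which contains an optimal hypothesis, and an interval $[\theta-\sigma,\theta]$ which contains all its scores. Initially $\cC=\cH$, $\theta=1$ and $\sigma=2$. Once $\sigma\le\eps$, they output any member of $\cC$. Until then they perform the following phase.

They apply \EOW repeatedly to the members of $\cC$ that have no estimate yet. Unless some call returns a function $f$, after $O(\log N)$ calls every member has an estimate. Let $y$ be the largest estimate. The players keep the sets whose estimates are at least $y-\sigma/4$. The optimal hypothesis is kept, and all kept scores lie in $[y-3\sigma/8,\,y+\sigma/8]$. So the invariant holds with $\sigma$ halved.

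If some call returns $f$, then $v(f)\ge\theta\ge\max_{F\in\cH}v(F)$, and it remains to round $f$. Let $Q$ be a power of two in $[1/\eps,2/\eps)$, and consider the sets $\{f\ge i/Q\}$ for $i=1,\dots,Q$. The average of their indicators is within $\eps$ of $f$ everywhere, so their average score is at least $v(f)-\eps$. The players split this list in two, query the total score of each half, and recurse on the better half. After $O(\log Q)$ queries they have a set of score at least $v(f)-\eps$.

There are $O(L^2)$ calls to \EOW, so they all succeed with probability at least $0.9$. Each costs $\tO(k\sqrt{N/w}+w/\eps^2)$. This proves (a).

\emph{Bounded growth.} Let $w_0=(k^2\eps^4)^{1/(d+3)}\in[\eps,1]$, so that $T_{\rm gr}(d)=w_0/\eps^2$. Draw $\lfloor1/(\kappa w_0)\rfloor$ examples, and partition $\cH$ into cells according to the labelling induced on the drawn points. There are $N\le w_0^{-d}$ cells. By a union bound over pairs, with probability $0.99$ any two sets in the same cell satisfy
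\[
\mu(F\triangle F')\le w_1:=2\kappa w_0\log(100|\cH|^2).
\]
(If no example was drawn then $w_1>1$.) Draw $O(w_1\eps^{-2}\log(2|\cH|))$ more examples. By Bernstein's inequality, with probability $0.99$ they estimate $v(F)-v(F')$ within $\eps/2$ for all such pairs. Keep the empirically best set of each cell. The best kept set is within $\eps/2$ of optimal, and we apply (a) to the kept sets with accuracy $\eps/2$. Since $(k^2w_0^{-d}/\eps^2)^{1/3}=w_0/\eps^2$, the total cost is $\tO(\kappa w_0/\eps^2)$.
\end{proof}

\section{A matching negative result}\label{sec:lb}

The proof of Theorem~\ref{thm:neg} has two parts. We first show that a constant number of players, holding short vectors, can hardly notice a large spike in the sum of these vectors. We then show that a learning protocol would notice it. In this section constants may depend on two fixed integers, $J\ge1$ and an even $t\ge2$.

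\subsection{Hiding a spike}

\begin{lemma}\label{lem:team}
For every $N$ and $b>0$ there is a team of fewer than $2^{J+1}$ players, with inputs $z_p\in\R^N$, and there are a \emph{null} distribution and $N$ \emph{planted} distributions of these inputs, with the following properties. The null inputs are functions of a discrete random variable $W$.
\begin{enumerate}[(i)]
\item Under the null distribution, the coordinates of $\sum_pz_p$ are independent and symmetric, and each coordinate $X$ satisfies $\E e^{|X|/2}\le C$. Under the $j$th planted distribution, $\sum_pz_p$ has the same law shifted by $be_j$.
\item Under all these distributions, $\E\|z_p\|_2^2\le C(N+b^2)$.
\item If a product channel $\Pi$ has law $P$ under the null distribution and law $P^j$ under the $j$th planted one, then
\[
\sum_{j=1}^Nh^2(P,P^j)\le C\,b^2\max\{1,b\}^{2/J}\,I(\Pi;W).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
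Write $I=I(\Pi;W)$. For $\lambda\ge1$, let $\Lap(\lambda)$ be the distribution on $\mathbb Z$ with mass function $\tau_\lambda(i)\propto e^{-|i|/\lambda}$. Let $\omega_\pm(i)=\tau_\lambda(i\pm1)/\tau_\lambda(i)$. For $\zeta\sim\Lap(\lambda)$ we have
\[
\E e^{|\zeta|/(2\lambda)}\le2,\qquad\E\omega_\pm(\zeta)=1,\qquad|\omega_\pm-1|\le2/\lambda.
\]

Suppose first that $b\le1$. The team is one player, who holds $b\zeta$ for $W=\zeta\sim\Lap(1/b)^N$, or $b\zeta+be_j$ in the planted case. Then $P^j(\pi)/P(\pi)=\E[\omega_-(\zeta_j)\mid\Pi=\pi]$. Since $(1-\sqrt a)^2\le(1-a)^2$, Lemma~\ref{lem:post} gives (iii). Properties (i) and (ii) are clear.

From now on let $b>1$ and $\rho=\lceil b^{1/J}\rceil$. We construct a spike of height $\rho^J\le2^Jb$, and prove (iii) with the factor $C\rho^{2J+2}$. Multiplying all inputs by $b/\rho^J\le1$ then gives the lemma.

\paragraph{The construction.}
Let $[N]=\Omega_0\supseteq\Omega_1\supseteq\dots\supseteq\Omega_J$, where each element of $\Omega_\ell$ is kept in $\Omega_{\ell+1}$ independently with probability $\rho^{-2}$. Take a complete binary tree whose leaves have height $0$ and whose root has height $J$. The children of a node $p$ are called $p0$ and $p1$. Every node except the root is a player.

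A node $p$ of height $\ell$ has a \emph{noise} $y_p$ and, if $\ell\ge1$, a \emph{mask} $u_p$:
\[
y_p=\rho^\ell\,\zeta_p\cdot1_{\Omega_\ell},\quad\zeta_p\sim\Lap(1)^N,
\qquad\qquad
u_p=\rho^{\ell-1}\,\xi_p\cdot1_{\Omega_\ell},\quad\xi_p\sim\Lap(\rho)^N.
\]
The products are coordinatewise. The one exception is that the noise of the root is $0$. The sequence $(\Omega_\ell)$ and all the $\zeta_p$ and $\xi_p$ are independent, and together they form $W$.

Each internal node splits its noise into two shares, $r_{p0}=y_p+u_p$ and $r_{p1}=-u_p$. Player $p$ sees only
\[
z_p=r_p-y_p.
\]
This is the null distribution. In the $j$th planted distribution we condition on $j\in\Omega_J$ and set the noise of the root to $\rho^Je_j$.

The sum $\sum_pz_p$ telescopes to the noise of the root minus the noises of the leaves, which gives (i). Since $\Pr[j\in\Omega_\ell]=\rho^{-2\ell}$, each coordinate of each noise and mask has second moment $O(1)$. The exception is the planted coordinate, where it is $O(\rho^{2J})$. This gives (ii).

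\paragraph{The quantities we track.}
All expectations below are under the null distribution. Let $f_p=f_{p,\Pi}$ be the factors of the channel. Given $\Pi$ and the sets $\Omega_\ell$, define recursively
\[
\Phi_p(r)=\E_{\zeta_p}\bigl[f_p(r-y_p)\,\Psi_p(y_p)\bigr],
\qquad
\Psi_p(y)=\E_{\xi_p}\bigl[\Phi_{p0}(y+u_p)\,\Phi_{p1}(-u_p)\bigr],
\]
with $\Psi_p=1$ at a leaf. Here $\zeta_p$ and $\xi_p$ have their prior laws. Thus $\Phi_p(r)$ is the factor that the subtree of $p$ contributes to the probability of the observed value of $\Pi$, when $r_p=r$. If $p$ has height $\ell$, then $\Phi_p$ and $\Psi_p$ depend only on $\Pi$ and $\Omega_{\le\ell}=(\Omega_0,\dots,\Omega_\ell)$.

For a player $p$ of height $\ell$, consider the relative drops
\[
\alpha_{p,j}=\max_\pm\Bigl(1-\frac{\Phi_p(r_p\pm\rho^\ell e_j)}{\Phi_p(r_p)}\Bigr)_+,
\qquad
\beta_{p,j}=\max_\pm\Bigl(1-\frac{\Psi_p(y_p\pm\rho^\ell e_j)}{\Psi_p(y_p)}\Bigr)_+ .
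\]
The denominators are positive almost surely, and both quantities lie in $[0,1]$. For $0\le\ell<J$ let
\[
A_\ell=\max_p\ \E\sum_{j\in\Omega_{\ell+1}}\alpha_{p,j}^2,
\qquad
B_\ell=\max_p\ \E\sum_{j\in\Omega_\ell}\beta_{p,j}^2,
\]
where $p$ ranges over the nodes of height $\ell$. Clearly $B_0=0$. Steps 1--3 prove
\begin{equation}\label{eq:rec}
A_\ell\le C\bigl(I+\rho^{-2}B_\ell\bigr),\qquad B_{\ell+1}\le C\rho^2A_\ell .
\end{equation}
The powers of $\rho$ cancel, so $A_{J-1}\le CI$. Step 4 deduces (iii) from this.

\paragraph{Step 1: the lower players cannot focus on $\Omega_{\ell+1}$.}
Let $p$ have height $\ell$. The vector $\beta_p$ is a function of $(\Pi,\zeta_p,\Omega_{\le\ell})$. Given $\Omega_{\le\ell}$, the set $\Omega_{\ell+1}$ is independent of $\zeta_p$. Hence $I(\Omega_{\ell+1};\Pi,\zeta_p\mid\Omega_{\le\ell})\le I$.

Fix $(\Pi,\zeta_p,\Omega_{\le\ell})$, and apply the inequality $\E_{Q}\,g\le\mathrm{KL}(Q\|Q')+\log\E_{Q'}e^g$ to the posterior $Q$ and the prior $Q'$ of $\Omega_{\ell+1}$, with $g=\sum_{j\in\Omega_{\ell+1}}\beta_{p,j}^2$. We have
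\[
\log\E_{Q'}e^g=\sum_{j\in\Omega_\ell}\log\bigl(1+\rho^{-2}(e^{\beta_{p,j}^2}-1)\bigr)\le2\rho^{-2}\sum_{j\in\Omega_\ell}\beta_{p,j}^2 .
\]
Taking expectations gives
\begin{equation}\label{eq:dilute}
\E\sum_{j\in\Omega_{\ell+1}}\beta_{p,j}^2\le I+2\rho^{-2}B_\ell .
\end{equation}

\paragraph{Step 2: a player's noise absorbs one step.}
Let $Y$ consist of the sets $\Omega_0,\dots,\Omega_J$ and the variables of all nodes outside the subtree of $p$. It determines $r_p$. Given $(\Pi,Y)$, the vector $\zeta_p$ has density $f_p(r_p-y_p)\Psi_p(y_p)/\Phi_p(r_p)$ with respect to its prior. For $j\in\Omega_\ell$, the substitution $\zeta_p\mapsto\zeta_p\pm e_j$ gives
\begin{align*}
\Phi_p(r_p\pm\rho^\ell e_j)
&=\E_{\zeta_p}\bigl[\omega_\pm(\zeta_{p,j})\,f_p(r_p-y_p)\,\Psi_p(y_p\pm\rho^\ell e_j)\bigr]\\
&\ge\Phi_p(r_p)\cdot\E\bigl[\omega_\pm(\zeta_{p,j})(1-\beta_{p,j})\mid\Pi,Y\bigr].
\end{align*}
Since $\omega_\pm\le3$, it follows that
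\[
\alpha_{p,j}\le\max_\pm\bigl|\E[\omega_\pm(\zeta_{p,j})-1\mid\Pi,Y]\bigr|+3\,\E[\beta_{p,j}\mid\Pi,Y].
\]
Square this, sum over $j\in\Omega_{\ell+1}$ (a set determined by $Y$), and take expectations. Lemma~\ref{lem:post} bounds the contribution of the first term by $CI$. Jensen's inequality and~\eqref{eq:dilute} bound that of the second. This proves the first half of~\eqref{eq:rec}.

\paragraph{Step 3: two siblings absorb $\rho$ steps.}
Let $p$ have height $\ell+1$. Fix $\Pi$ and all of $W$, except for $\xi_{p,j}$ and the variables of the nodes strictly below $p$. Suppose that $j\in\Omega_{\ell+1}$. Let $g_0(i)$ and $g_1(i)$ be the values of $\Phi_{p0}(r_{p0})$ and $\Phi_{p1}(r_{p1})$ when $\xi_{p,j}=i$. The conditional law of $\xi_{p,j}$ is proportional to
\[
Q(i)=\tau_\rho(i)\,g_0(i)\,g_1(i).
\]
If $Q(i)>0$, let $\Delta(i)$ be the value of $\max\{\alpha_{p0,j},\alpha_{p1,j}\}$ when $\xi_{p,j}=i$. Otherwise let $\Delta(i)=0$. Changing $i$ by one moves each share by $\pm\rho^\ell e_j$. So whenever $Q(i)>0$,
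\begin{equation}\label{eq:step}
g_a(i\pm1)\ge(1-\Delta(i))\,g_a(i)\qquad\text{for }a=0,1.
\end{equation}

Take $i$ with $Q(i)>0$. Let $s^*$ be the least $s\in\{1,\dots,\rho\}$ such that $g_a(i+s)<g_a(i)/2$ for some $a$, and let $s^*=\rho$ if there is none. For $0\le s<s^*$ we have $Q(i+s)\ge Q(i)/(4e)$. By~\eqref{eq:step}, both ratios $g_a(i+s^*)/g_a(i)$ are at least $1-\sum_{s<s^*}\Delta(i+s)$. So either this sum is at least $1/2$, or $s^*=\rho$. In both cases
\[
\Bigl(1-\frac{g_0(i+\rho)}{g_0(i)}\Bigr)_+\le2\sum_{s=0}^{s^*-1}\Delta(i+s).
\]
By Cauchy--Schwarz, $Q(i)$ times the square of the left side is at most $16e\rho\sum_{s=0}^{\rho-1}Q(i+s)\Delta(i+s)^2$. The same argument applies with $-\rho$ in place of $\rho$. Summing over $i$,
\begin{equation}\label{eq:walk}
\sum_iQ(i)\Bigl(1-\frac{g_0(i\pm\rho)}{g_0(i)}\Bigr)_+^2\le16e\rho^2\sum_iQ(i)\Delta(i)^2 .
\end{equation}

Now leave the whole vector $\xi_p$ unfixed. Its conditional density with respect to its prior is $\Phi_{p0}(r_{p0})\Phi_{p1}(r_{p1})/\Psi_p(y_p)$. Therefore $\Psi_p(y_p\pm\rho^{\ell+1}e_j)/\Psi_p(y_p)$ is at least the conditional mean of $g_0(\xi_{p,j}\pm\rho)/g_0(\xi_{p,j})$. The function $a\mapsto(1-a)_+^2$ is convex and non-increasing, so Jensen's inequality and~\eqref{eq:walk} yield
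\[
\E\bigl[1_{j\in\Omega_{\ell+1}}\,\beta_{p,j}^2\bigr]\le32e\rho^2\,\E\bigl[1_{j\in\Omega_{\ell+1}}(\alpha_{p0,j}^2+\alpha_{p1,j}^2)\bigr].
\]
Summing over $j$ proves the second half of~\eqref{eq:rec}.

\paragraph{Step 4: the root.}
Let $p$ be the root. Fix the sets $\Omega_\ell$, with $j\in\Omega_J$, and fix all coordinates of $\xi_p$ except the $j$th. Define $g_0,g_1,\Delta$ as in Step 3, and view them now as functions of the value of $\Pi$ as well. Then $P_{i,i'}=g_0(i)g_1(i')$ is the law of $\Pi$ when the two children receive shares computed from $\xi_{p,j}=i$ and from $\xi_{p,j}=i'$. Given $\xi_{p,j}=i$, the null law is $P_{i,i}$ and the planted law is $P_{i+\rho,i}$.

Let $D_i$ be the mean of $\Delta(i)^2$ under $P_{i,i}$. At a value of $\Pi$ where $P_{i+1,i+1}\le P_{i,i}$, inequality~\eqref{eq:step} gives $(\sqrt{P_{i,i}}-\sqrt{P_{i+1,i+1}})^2\le P_{i,i}\Delta(i)^2$. At the other values, the same holds with $i$ and $i+1$ exchanged. So $h^2(P_{i,i},P_{i+1,i+1})\le(D_i+D_{i+1})/2$. By Theorem~\ref{thm:hell}(a), the triangle inequality and Cauchy--Schwarz,
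\[
h^2(P_{i,i},P_{i+\rho,i})\le2h^2(P_{i,i},P_{i+\rho,i+\rho})\le2\rho\sum_{s=0}^{\rho}D_{i+s}.
\]

Let $\widetilde P^j$ be the null law of $\Pi$ conditioned on $j\in\Omega_J$. Average the last inequality over $i$, using $\tau_\rho(i)\le e\,\tau_\rho(i+s)$, and then over the fixed variables. By convexity,
\[
h^2(\widetilde P^j,P^j)\le C\rho^2\,\E\bigl[\alpha_{p0,j}^2+\alpha_{p1,j}^2\mid j\in\Omega_J\bigr].
\]
Since $\Pr[j\in\Omega_J]=\rho^{-2J}$, these terms sum to at most $C\rho^{2J+2}A_{J-1}\le C\rho^{2J+2}I$. Also,
\[
h^2(P,\widetilde P^j)\le\mathrm{KL}(\widetilde P^j\|P)\le\rho^{2J}\,I(\Pi;1_{j\in\Omega_J}).
\]
The indicators are independent, so these terms sum to at most $\rho^{2J}I$. The triangle inequality now gives (iii).
\end{proof}

\subsection{A learner notices the spike}

Call a class $\{F_1,\dots,F_N\}$ \emph{$(t,w)$-independent} if, for a uniformly random $x\in U$, the events $x\in F_j$ have probability $w$ and are $t$-wise independent. Norms of functions on $U$ are taken with respect to the uniform distribution, and $\langle a,F\rangle=\frac1n\sum_{x\in F}a(x)$. For $w\le1/2$, the functions
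\[
\varphi_j=\frac{1_{F_j}-w}{\sqrt{w(1-w)}}
\]
are orthonormal and bounded by $w^{-1/2}$, and $\langle\varphi_i,F_j\rangle=\sqrt{w(1-w)}\cdot1_{i=j}$.

For independent centered variables, \citet{Rosenthal} showed that $\E|\sum X_j|^t\le C\bigl((\sum\E X_j^2)^{t/2}+\sum\E|X_j|^t\bigr)$. As $t$ is even, $t$-wise independence suffices for this. For $X_j=z_j\varphi_j$ the last sum is at most $\|z\|_2^2(\|z\|_\infty/\sqrt w)^{t-2}$. Hence every $z\in\R^N$ satisfies
\begin{equation}\label{eq:ros}
\Bigl\|\sum_jz_j\varphi_j\Bigr\|_t\le C\Bigl(\|z\|_2+\frac{\|z\|_\infty}{\sqrt w}\Bigr).
\end{equation}

The \emph{sample of} a function $a\colon U\to\R$ with $\|a\|_1\le1$ consists of $\lfloor m|a(x)|/n\rfloor$ copies of $(x,\operatorname{sign}a(x))$ for each $x$. It has at most $m\|a\|_1$ examples. In any set $F$, the number of its positive examples minus the number of its negative ones is within $n$ of $m\langle a,F\rangle$.

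\begin{lemma}\label{lem:red}
There are constants $C_0,c,\eps_0>0$ such that the following holds. Let $k\ge2^{J+1}$, $\eps\le\eps_0$, $4\eps\le w\le1/2$ and $m\ge kn/\eps$. Put $L=\log(2kN)$, and assume that
\begin{equation}\label{eq:cond}
k^2N\eps^4\ge C_0L^2w^{3-2/t}\qquad\text{and}\qquad kN\eps^2\ge C_0L^2w^{1-2/t}.
\end{equation}
If a protocol of cost $T$ $\eps$-learns a $(t,w)$-independent class of size $N$, then
\[
T+C_0k\log(k/\eps)\ge c\,\frac{w}{\eps^2}\,N^{-1/J}.
\]
The assumption $k\le\eps^{-2}$ is not needed here.
\end{lemma}

\begin{proof}
Let $G=\lfloor k/2^{J+1}\rfloor$. For a small constant $c_0$, let
\[
\eta=\frac{c_0}{k\sqrt N},\qquad b=\frac{20\eps}{G\eta\sqrt w}.
\]
Then $b^2\le C\eps^2N/w$. Since $w\ge4\eps$, this gives $b^2\le N$ when $\eps_0$ is small.

Form $G$ independent teams as in Lemma~\ref{lem:team}, and give the remaining players $z_p=0$. Either all teams are null, or all are planted at the same $j$. Player $p$ forms the function $a_p=\eta\sum_jz_{p,j}\varphi_j$, and the first player also subtracts the constant $\eps/w$ from hers. With $Z=\sum_pz_p$, the total is
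\[
a=\sum_pa_p=\eta\sum_jZ_j\varphi_j-\frac\eps w .
\]

The players run the learner on the samples of the functions $a_p$, and obtain a set $F$. A player with $\|a_p\|_1>1$ uses the empty sample, and afterwards announces an overflow. Every other player announces $\langle a_p,F\rangle$ to within $\eps/k$. They \emph{accept} if there is no overflow and the announced numbers sum to at least $3\eps$. Let $\Pi$ be the transcript of this extended protocol, with its public coins. Its cost is $T'=T+O(k\log(k/\eps))$. We may assume that $T'\le w/\eps^2$, since otherwise there is nothing to prove.

\paragraph{Planted inputs are accepted.}
By Lemma~\ref{lem:team}(ii), $\E\sum_p\eta\|z_p\|_2\le Cc_0$. Also $\eps/w\le1/4$. So for small $c_0$, with probability at least $0.95$ we have $\sum_p\|a_p\|_1\le1$, and hence $|S|\le m$.

The coordinate $Z_j$ has mean $Gb$ and variance at most $Ck$. Therefore
\[
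\langle a,F_j\rangle=\eta Z_j\sqrt{w(1-w)}-\eps
\]
has mean at least $13\eps$ and variance at most $Cw/(kN)$. By~\eqref{eq:cond} and Chebyshev's inequality, it is at least $12\eps$ with probability $0.95$.

Suppose that both events occur and that the learner succeeds. Passing from functions to samples changes each normalized count by at most $kn/m\le\eps$. So $\langle a,F\rangle\ge\langle a,F_j\rangle-3\eps\ge9\eps$, and the players accept. Thus for every $j$ they accept with probability at least $1/2$.

\paragraph{Null inputs are rejected.}
Let $Z^{(g)}$ be the sum of the vectors of team $g$, and let $W_g$ be the variable underlying that team. Put $\bar Z=\E[Z\mid\Pi]$ and $\bar Z^{(g)}=\E[Z^{(g)}\mid\Pi]$. The teams are independent given $\Pi$. So for $g\ne g'$, the inner product of $\bar Z^{(g)}$ and $\bar Z^{(g')}$ has the same expectation as that of $Z^{(g)}$ and $Z^{(g')}$, which is zero. Hence $\E\|\bar Z\|_2^2=\sum_g\E\|\bar Z^{(g)}\|_2^2$.

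Clip the coordinates of $Z^{(g)}$ to $[-CL,CL]$. By Lemma~\ref{lem:team}(i), they remain independent and centered, and the removed part has expected squared norm at most $1/k$. Lemma~\ref{lem:post} therefore gives
\[
\E\|\bar Z\|_2^2\le CL^2\sum_gI(\Pi;W_g)+2\le CL^2T'\le CL^2w/\eps^2 .
\]
By Bernstein's inequality for subexponential variables, $\E\|\bar Z\|_\infty\le\E\|Z\|_\infty\le CL\sqrt k$. Let $D=\|\sum_j\bar Z_j\varphi_j\|_t$. By~\eqref{eq:ros} and~\eqref{eq:cond}, with $C_0$ large enough,
\[
\eta\,w^{1-1/t}\,\E D\le\frac{CL\,w^{1-1/t}}{k\sqrt N}\Bigl(\frac{\sqrt w}{\eps}+\sqrt{\frac kw}\Bigr)\le\frac\eps{10}.
\]
So $\eta w^{1-1/t}D\le\eps$ with probability at least $0.9$.

Fix such a transcript. It determines $F$. Write $|F|/n=\gamma w$. By H\"older's inequality,
\[
\E[\langle a,F\rangle\mid\Pi]\le\eta D\,(\gamma w)^{1-1/t}-\eps\gamma\le\eps(\gamma^{1-1/t}-\gamma)\le\eps .
\]
If the transcript contains no overflow, the announced sum is within $\eps$ of $\langle a,F\rangle$ on every input consistent with it. That sum is then at most $2\eps$. So the players accept with probability at most $0.1$.

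\paragraph{Conclusion.}
Let $P$ be the null law of $\Pi$, and let $P^j$ be its law when all teams are planted at $j$. We have shown that $h^2(P,P^j)\ge c$ for every $j$. Let $P^{j,g}$ be the law when only team $g$ is planted. Averaging over the null inputs of the other teams leaves a product channel on the inputs of team $g$. So Theorem~\ref{thm:hell}(b) and Lemma~\ref{lem:team}(iii) give
\[
cN\le C\sum_g\sum_jh^2(P,P^{j,g})\le Cb^2N^{1/J}\sum_gI(\Pi;W_g)\le C\,\frac{\eps^2N}{w}\,N^{1/J}\,T'. \qedhere
\]
\end{proof}

\subsection{The hard classes}

The additive term in Lemma~\ref{lem:red} is absorbed by the following form of the gap-majority bound \citep[cf.][]{WZ}.

\begin{observation}\label{obs:k}
If $|\cH|\ge2$ and $k\le\eps^{-2}$, then every protocol that $\eps$-learns $\cH$ has cost $T\ge\max\{1,ck\}$.
\end{observation}
\begin{proof}
Let $x$ be a point on which two hypotheses differ. The samples $\{(x,+1)\}$ and $\{(x,-1)\}$ require different outputs, so $T\ge1$. This suffices when $\eps>1/10$. Otherwise let $k'=\min\{k,\lfloor(10\eps)^{-2}\rfloor\}\ge k/200$. Give each of $k'$ players one example $(x,y_i)$, with independent uniform labels, and let $Y=\sum y_i$. When $|Y|>\eps k'$, a correct output has $f(x)=\operatorname{sign}Y$. As $\E|Y|\ge\sqrt{k'/2}$, we get
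\[
\E[f(x)Y]\ge\tfrac13\E|Y|-\tfrac43\eps k'\ge\sqrt{k'}/10 .
\]
On the other hand, conditional independence and Lemma~\ref{lem:post} give
\[
\bigl(\E[f(x)Y]\bigr)^2\le\E\bigl(\E[Y\mid\Pi]\bigr)^2=\sum_i\E\bigl(\E[y_i\mid\Pi]\bigr)^2\le2T. \qedhere
\]
\end{proof}

For a power of two $q$, let $U_q$ be the set of polynomials over $\mathbb F_q$ in $d$ variables of degree less than $t$. For $z\in\mathbb F_q^d$, let $F_z\subseteq U_q$ be the set of polynomials that vanish at $z$. Such polynomials interpolate arbitrary values at any $t$ points, so these $q^d$ sets are $(t,1/q)$-independent on $U_q$. Let $\cH_{d,t}$ be the class of all the sets $F_z$, for all $q$, over the disjoint union of the domains $U_q$.

\citet{RBG} proved that $s$ polynomials of degree at most $t$ in $d$ variables, over any field, have at most $\binom{ts+d}{d}\le(ts+1)^d$ zero patterns. Summing over the domains $U_q$ that meet a given set of points shows that $\cH_{d,t}$ has growth exponent $d$, with constant $t+2$.

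The class $\cH_{d,2}$ has VC dimension at most $d$. Indeed, a shattered set consists of affine functions over a single field that have a common zero. Any $d+1$ such functions are linearly dependent, so one of them vanishes wherever all the others do.

\begin{proof}[Proof of Theorem~\ref{thm:neg}]
Choose an even $t\ge16$ and an integer $J$ with $6/t+4/J<\delta$, and let $k_0=2^{J+1}$. By Observation~\ref{obs:k} we may assume that $\eps$ is sufficiently small. Put $\Lambda=\eps^{-3/t}$ and $\eps'=\Lambda\eps$. An $\eps$-learner is also an $\eps'$-learner.

In each part, write the claimed bound as $\Omega(\eps^\delta w_0/\eps^2)$. We will apply Lemma~\ref{lem:red} with accuracy $\eps'$, with $N=O(\eps^{-4})$, and with some $w\ge w_0/4$. Together with Observation~\ref{obs:k}, this gives
\[
T\log(1/\eps)\ge c\,\frac{w}{\Lambda^2\eps^2}\,N^{-1/J}\ge c\,\eps^{6/t+4/J}\,\frac{w_0}{\eps^2},
\]
which is enough. It remains to check the assumptions of the lemma. Note that for $w\ge\eps$ and small $\eps$, the factor $\Lambda$ exceeds any fixed multiple of $L^2w^{-2/t}$.

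(a) We may assume $N\le\lceil\eps^{-4}\rceil$, since a larger $N$ does not change $T_{\rm fin}$. We may also assume $kN\ge1/\eps$. Otherwise we prove the claim with $\eps$ increased to $1/(kN)$, where $T_{\rm fin}$ equals $kN$. Now
\[
w_0=\min\{kN\eps^2,\ (k^2N\eps^4)^{1/3},\ 1\}\ge\eps .
\]
Let $w$ be the largest power of two not exceeding $\min\{1/2,8\Lambda w_0\}$. Then $w\ge4\eps'$ and $w\ge w_0/2$. Condition~\eqref{eq:cond} holds because
\[
k^2N\eps'^4\ge\Lambda^4w_0^3\ge\Lambda w^3/512,\qquad kN\eps'^2\ge\Lambda^2w_0\ge\Lambda w/8 .
\]
For the class, take the smallest field of characteristic two with at least $\max\{N,1/w\}$ elements. Let $U$ be the set of univariate polynomials over it of degree less than $t$. Let $F_j$ consist of the polynomials that map the $j$th field element into a fixed subset of density $w$. This class is $(t,w)$-independent.

(b) Here $w_0=(k^2\eps^4)^{1/(d+3)}\in[\eps^{4/5},1]$. Let $w=1/q$ be the power of two in $(w_0/4,w_0/2]$. Use $\cH_{d,t}$ on the domain $U_q$, which contains a $(t,w)$-independent subclass of size $N=w^{-d}=O(\eps^{-4})$. Since $\eps'\le\eps^{13/16}$, we have $w\ge4\eps'$. Condition~\eqref{eq:cond} holds because
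\[
k^2N\eps'^4\ge\Lambda^4w^3,\qquad kN\eps'^2\ge\Lambda^2w^{(3-d)/2}\ge\Lambda^2w .
\]

(c) Here $w_0=(k^2\eps^4)^{1/(d+2)}\in[\eps^{4/5},1]$. Define $w$ and $N$ from $w_0$ as in (b), use $\cH_{d,2}$, and apply Lemma~\ref{lem:red} with independence parameter $2$. The right sides in~\eqref{eq:cond} are then $C_0L^2w^2$ and $C_0L^2$. The left sides are at least $\Lambda^4w^2$ and $\Lambda^2w^{(2-d)/2}\ge\Lambda^2$.

In all three cases, $n$ and $m=\lceil kn/\eps\rceil$ are polynomial in $1/\eps$.
\end{proof}

\begin{proof}[Proof of Observation~\ref{obs:det}]
We may assume that $\eps$ is small. Let $q$ be the largest power of two with $q^{d+1}\le1/(8\eps^2)$. Use $\cH_{d,2}$ on $U_q$, with $N=q^d$, $w=1/q$ and $m\ge2n/\eps$. For $z\in\{\pm1\}^N$ with $\sum_jz_j=0$, let $a_z=N^{-1/2}\sum_jz_j\varphi_j$. On input $(z,z')$, the players hold the samples of $a_z$ and of $-a_{z'}$.

If $z\ne z'$, then some $j$ has $\langle a_z-a_{z'},F_j\rangle\ge\sqrt{2w/N}\ge4\eps$. Since $|S|\le2m$, a correct output must then contain more positive examples than negative ones. The input $(z',z)$ has the same examples with all labels reversed, so no output is correct for both $(z,z')$ and $(z',z)$. By the rectangle property, the inputs $(z,z)$ have distinct transcripts. The cost is therefore $\Omega\bigl(\log\binom{N}{N/2}\bigr)=\Omega_d(\eps^{-2d/(d+1)})$.
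\end{proof}

\section{Questions for future research}\label{sec:open}

\paragraph{Very few players.}
Our lower bound uses $2^{O(1/\delta)}$ players, and so it does not determine the exponent for any particular small $k$. Is there a fixed number of players, perhaps three, for which Theorem~\ref{thm:pos} is tight up to $\eps^{o(1)}$?

\paragraph{VC dimension versus growth exponent.}
For VC dimension $d\ge3$, the worst-case cost lies between $T_{\rm gr}(d-1)$ and $T_{\rm gr}(d)$. The gap arises because the classes that match the upper bound have a high degree of independence, which raises their VC dimension without changing their growth exponent. Which end of this range is correct?

\paragraph{Many players and a center.}
Our protocol broadcasts its random examples. When the players can talk only to a center, this multiplies the cost by $k$. What is the right dependence on $k$ in that model?

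\end{document}
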